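\documentclass[reqno, 10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mb}{\mathbf}
\newcommand{\pt}{\partial}
\newcommand{\del}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\He}{d_{\mathrm H}}
\newcommand{\HS}{\mathrm{HS}}

\title[Sharp Gaussian approximation of spherical heat kernels]{The sharp total variation rate in the Gaussian limit of heat kernel measures on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Doan and O'Dorney showed that a fixed number $k$ of coordinates of the recentered heat kernel measure on $S^{N-1}(\sqrt N)$ has a Gaussian limit. We determine the error in total variation, up to absolute constants, for every $k\le N-4$, for every base point, and jointly at any finite set $T$ of positive times. At the north pole it is of order $\min\{1,(\frac kN\sum_{t\in T}e^{-t}+|T|\frac{k^2}{N^2})^{1/2}\}$. No other Gaussian measure does better by more than a constant factor.
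\end{abstract}

\maketitle

\section{Introduction and Statement of the Main Theorem}

\subsection{Introduction}
Let $S^{N-1}(\sqrt N)$ be the sphere of radius $\sqrt N$ in $\R^N$. It is classical that a few coordinates of a uniform random point of this sphere behave like independent standard Gaussians when $N$ is large. Diaconis and Freedman \cite{DF} found how many coordinates can be taken. For $1\le k\le N-4$, the law of the first $k$ of them is within $(k+3)/(N-k-3)$ of the standard Gaussian in total variation, and the order $k/N$ cannot be improved.

The uniform measure is the equilibrium of the Brownian motion $\mb X(t)=(X_1(t),\dots,X_N(t))$ generated by $\frac12\Delta_{S^{N-1}(\sqrt N)}$. At a finite time, the law of $\mb X(t)$ is the heat kernel measure based at $\mb X(0)$. Doan and O'Dorney identified its limit when the base point is the north pole. Put
\[
m(t,N)=\sqrt N\,e^{-(1-1/N)t/2},\qquad w(t)=1-e^{-t},\qquad v(t)=1-e^{-t}-te^{-t}.
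\]

\begin{thm}[{\cite[Thm.~1.2]{DO}}]\label{thm:DO}
Let $\mb X(0)=(\sqrt N,0,\dots,0)$, and fix $t>0$ and $k\ge1$. As $N\to\infty$, all moments of $(X_1(t)-m(t,N),X_2(t),\dots,X_k(t))$ converge to those of the centered Gaussian with covariance $\operatorname{diag}(v(t),w(t),\dots,w(t))$.
\end{thm}

They deduce weak and Wasserstein convergence and extend the limit to other base points. Their error bound is $O(N^{-1/2})$, with a constant that depends on $k$, on the order of the moment and on a time horizon.

\medskip

For a fixed number of coordinates with bounded initial values, Ornstein--Uhlenbeck limits were obtained earlier by Skipper \cite{Sk} and by Ribeiro and Elskens \cite{RE}; see also Cutland \cite{Cu}. The diffusion formed by $k$ coordinates was studied by Mijatovi\'c, Mramor and Uribe Bravo \cite{MMU}. At the level of densities, Nowak, Sj\"ogren and Szarek \cite{NSS} proved sharp two-sided bounds for the spherical heat kernel in each dimension. Nowak, Plewa and Szarek \cite{NPS} made the constants explicit, but their upper and lower constants differ by a factor exponential in $N$, so these bounds do not control total variation. Miele and Bogunovic \cite{MB} computed the asymptotic relative entropy between the heat kernel and a von Mises--Fisher law at the times $t=\log N+O(1)$. We know of no previous counterpart of the Diaconis--Freedman theorem for Theorem~\ref{thm:DO}.

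\medskip

This paper proves such a counterpart, with matching upper and lower bounds (Theorem~\ref{thm:main}). The number of coordinates, the base point, the number of observation times and the times themselves may all depend on $N$. At the north pole and at a single time, the threshold is $k=o(N)$, as in equilibrium. The rate is different, however. It is $\sqrt{ke^{-t}/N}+k/N$, which comes down to the equilibrium rate only at time $\log(N/k)$. For $n$ times in a bounded interval, the threshold is $nk=o(N)$, regardless of their spacing.

For the upper bound (Section~\ref{sec:upper}), we run the motion up to an intermediate time and replace the remainder by a Gaussian with the exact conditional mean and covariance. This gives a curve of measures, whose length we bound in the Hellinger metric. Interpolations of this type are familiar from martingale central limit theorems \cite{Bo}. The cancellation that leaves only third and fourth derivatives is the one in the decomposition formula of Al\`os \cite{Al}. To pass to several times we use the Hellinger process method of Kabanov, Liptser and Shiryaev \cite{KLS}. The lower bound (Section~\ref{sec:lower}) detects a long step by its cumulants and a short step by the fluctuation of its conditional covariance. Section~\ref{sec:prelim} collects the preliminary estimates. Appendix~\ref{apd:dist} proves two general lemmas on distances, and Appendix~\ref{apd:cum} contains the cumulant computations.

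\subsection{Notations}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line; dependence on a parameter is shown by a subscript. We write $A\asymp B$ if $cB\le A\le CB$. The Gaussian measure with mean $\mb z$ and covariance $S$ is $\cN(\mb z,S)$. For probability measures $P,Q$ with densities $p,q$ relative to a common measure, put
\[
\TV(P,Q)=\frac12\int|p-q|,\qquad \He(P,Q)=\|\sqrt p-\sqrt q\|_2 .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\int|f|\,|p-q|\le \He(P,Q)\left(\|f\|_{L^2(P)}+\|f\|_{L^2(Q)}\right).
\end{equation}
In particular, $\TV\le\He\le\sqrt2$.

Let $1\le k\le N-4$, and let $\mb X(0)=\mb p$ be any point of the sphere. Set
\[
\omega=\frac{(p_1,\dots,p_k)}{\sqrt N},\qquad \mb Y_t=(X_1(t),\dots,X_k(t)),\qquad \mb m_t=m(t,N)\,\omega .
\]
For a finite nonempty set $T\subset(0,\infty)$, let $\nu^{N,k}_{T,\omega}$ be the law of $(\mb Y_t-\mb m_t)_{t\in T}$. By rotation invariance, it depends on $\mb p$ only through $\omega$.

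Let $u^{\infty,k}_{T,\omega}$ be the law of $(\mb U_t)_{t\in T}$, where
\[
d\mb U_t=-\tfrac12\mb U_t\,dt+D_t^{1/2}\,d\mb B_t,\qquad \mb U_0=0,\qquad D_t=I_k-e^{-t}\omega\omega\tp,
\]
and $\mb B$ is a standard Brownian motion in $\R^k$. The process $\mb U$ is centered and Gaussian, with
\[
\operatorname{Cov}(\mb U_r,\mb U_t)=e^{-(t-r)/2}\,\Sigma_\omega(r)\quad(r\le t),\qquad \Sigma_\omega(r)=w(r)I_k-re^{-r}\omega\omega\tp .
\]
Its law at one time is the limit found in \cite[Cor.~1.3]{DO}. For $\omega=\mb e_1$, the process appears in \cite[Sect.~3]{DO}.

The error will be measured by
\[
\beta_t=|\omega|^2e^{-t},\qquad b_t=\frac{\beta_t}{1-\beta_t},\qquad \eps_t=\frac{k\,w(t)}N,\qquad \del_t=\sqrt{\eps_t(b_t+\eps_t)} .
\]

\subsection{Statement of the Main Theorem and corollaries}

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $1\le k\le N-4$, let $\mb p\in S^{N-1}(\sqrt N)$, and let $T\subset(0,\infty)$ be finite and nonempty. Define $\del>0$ by
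\[
\del^2=\sum_{t\in T}\del_t^2=\sum_{t\in T}\left[\frac kN\cdot\frac{|\omega|^2e^{-t}(1-e^{-t})}{1-|\omega|^2e^{-t}}+\frac{k^2}{N^2}(1-e^{-t})^2\right].
\]
Then
\begin{equation}\label{eq:main-upper}
\TV\big(\nu^{N,k}_{T,\omega},u^{\infty,k}_{T,\omega}\big)\le \He\big(\nu^{N,k}_{T,\omega},u^{\infty,k}_{T,\omega}\big)\le C\min\{1,\del\},
\end{equation}
and every Gaussian measure $\Gamma$ on $(\R^k)^T$ satisfies
\begin{equation}\label{eq:main-lower}
\TV\big(\nu^{N,k}_{T,\omega},\Gamma\big)\ge c\min\{1,\del\}.
\end{equation}
\end{thm}

In the three corollaries below, the base point is the north pole. We drop $\omega=\mb e_1$ from the notation and write $t$ for $T=\{t\}$.

\begin{cor}[Rate and thresholds]\label{cor:pole}
For $1\le k\le N-4$ and every finite nonempty $T\subset(0,\infty)$,
\[
\TV\big(\nu^{N,k}_{T},u^{\infty,k}_{T}\big)\asymp\min\Bigg\{1,\bigg(\frac kN\sum_{t\in T}e^{-t}+|T|\,\frac{k^2}{N^2}\bigg)^{1/2}\Bigg\}.
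\]
Let $k$ and $T$ depend on $N$. If $|T|=1$, the distance tends to $0$ if and only if $k=o(N)$. If $T\subset(0,t_0]$ with $t_0$ fixed, it tends to $0$ if and only if $k|T|=o(N)$.
\end{cor}

\begin{proof}
Here $\del_t^2=\frac kNe^{-t}+\frac{k^2}{N^2}w(t)^2$. Since $e^{-t}+w(t)^2\ge\frac34$, we have $\del_t^2\ge\frac34\frac{k^2}{N^2}$, and hence $\del_t^2\asymp\frac kNe^{-t}+\frac{k^2}{N^2}$.
\end{proof}

The next statement contains Theorem~\ref{thm:DO}, with an error bound valid for all times.

\begin{cor}[Test functions of polynomial growth]\label{cor:poly}
Let $f$ be a Borel function on $\R^k$ with $|f(\mb x)|\le(1+|\mb x|)^\ell$. For all $N\ge k+4$ and $t>0$,
\[
\left|\int f\,d\nu^{N,k}_t-\int f\,du^{\infty,k}_t\right|\le C_{k,\ell}\left(\frac{e^{-t/2}}{\sqrt N}+\frac1N\right).
\]
\end{cor}

\begin{proof}
Combine \eqref{eq:CS} with \eqref{eq:main-upper}. By Lemmas~\ref{lem:cov} and~\ref{lem:mom} below, both $L^2$ norms of $f$ are at most $C_{k,\ell}$.
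\end{proof}

When $k$ is proportional to $N$, the distance has an explicit limit.

\begin{cor}[The critical regime]\label{cor:profile}
Fix $t>0$, let $N\to\infty$ with $k/N\to\alpha\in(0,1)$, and put $\lambda=\sqrt{2\alpha e^{-t}v(t)}/w(t)$. Then
\[
\TV\big(\nu^{N,k}_{t},u^{\infty,k}_{t}\big)\longrightarrow
\TV\left(\cN\left(0,\begin{pmatrix}1&-\lambda\\-\lambda&1-\alpha+\lambda^2\end{pmatrix}\right),\ \cN(0,I_2)\right).
\]
\end{cor}

\begin{proof}
Put $j=k-1$. Both measures are invariant under rotations of $\mb y=(x_2,\dots,x_k)$. Their distance therefore equals the distance between the two laws of the pair
\[
z=\frac{x_1}{\sqrt{v(t)}},\qquad z'=\frac{|\mb y|^2/w(t)-j}{\sqrt{2j}} .
\]
Under $u^{\infty,k}_t$, this pair converges to $\cN(0,I_2)$ in total variation, by Stirling's formula and Scheff\'e's lemma.

Under $\nu^{N,k}_t$, the variable $z$ converges to $\cN(0,1)$ in total variation, by Theorem~\ref{thm:main} for one coordinate. Given $X_1(t)$, the other $N-1$ coordinates are uniform on a sphere. Thus $|\mb y|^2=(N-X_1(t)^2)B$, where $B$ is independent of $z$ and has the beta law with parameters $\frac j2$ and $\frac{N-k}2$. Consequently,
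\[
z'=\vartheta(z)\,\frac{(N-1)B-j}{\sqrt{2j}}+(\vartheta(z)-1)\sqrt{\frac j2},\qquad
\vartheta(z)=\frac{N-\big(m(t,N)+\sqrt{v(t)}\,z\big)^2}{(N-1)\,w(t)} .
\]
For fixed $z$ we have $\vartheta(z)\to1$ and $(\vartheta(z)-1)\sqrt{j/2}\to-\lambda z$. By Stirling's formula and Scheff\'e's lemma again, $((N-1)B-j)/\sqrt{2j}$ converges to $\cN(0,1-\alpha)$ in total variation. Hence the conditional law of $z'$ converges in total variation to $\cN(-\lambda z,1-\alpha)$ for every $z$. Dominated convergence finishes the proof.
\end{proof}

\begin{rem}\hfill
\begin{enumerate}[(1)]
\item If $\omega=0$, then $\del_t=k\,w(t)/N$. For times bounded away from $0$, the threshold becomes $k^2|T|=o(N^2)$. Coordinates orthogonal to the base point can thus be observed much more often before they stop looking Gaussian.
\item For fixed $k$ and $\omega$, the process $\mb Y-\mb m$ converges weakly to $\mb U$ in $C([0,\infty),\R^k)$, a statement left aside in \cite[Sect.~3]{DO}. Indeed, \eqref{eq:main-upper} gives convergence of the finite-dimensional laws. By \eqref{eq:sde} and Lemma~\ref{lem:mom}, an increment over a time $\tau\le1$ has fourth moment at most $C_k\tau^2$, which gives tightness.
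\end{enumerate}
\end{rem}

\section{The Projected Brownian Motion}\label{sec:prelim}

From now on $1\le k\le N-4$, and $a=1-1/N\ge4/5$. After a rotation of the first $k$ coordinates, we may assume that $\omega=|\omega|\mb e_1$.

\subsection{The generator, the mean and the covariance}
We use Stroock's equation \cite{St}
\begin{equation}\label{eq:sde}
d\mb X=-\frac a2\,\mb X\,dt+\Big(I_N-\frac{\mb X\mb X\tp}N\Big)\,d\mb W,
\end{equation}
where $\mb W$ is a standard Brownian motion in $\R^N$. By invariance under orthogonal maps of the last $N-k$ coordinates, $\mb Y$ is a Markov process on the ball $|\mb x|^2\le N$ of $\R^k$. Its transition law $P_\tau(\mb x)$ is absolutely continuous for $\tau>0$, and its generator is
\[
L=\frac12\operatorname{tr}\big(A(\mb x)\nabla^2\big)-\frac a2\,\mb x\cdot\nabla,\qquad A(\mb x)=I_k-\frac{\mb x\mb x\tp}N .
\]
Since $Lx_i=-\frac a2x_i$ and $L(\mb x\mb x\tp)=I_k-\mb x\mb x\tp$, the law $P_\tau(\mb x)$ has mean $e^{-a\tau/2}\mb x$ and covariance
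\[
K_\tau(\mb x)=w(\tau)I_k-h(\tau)\,\mb x\mb x\tp,\qquad h(\tau)=e^{-a\tau}-e^{-\tau},
\]
as already noted in \cite{DO}. The Gaussian measure with these two moments is denoted by
\[
G_\tau(\mb x)=\cN\big(e^{-a\tau/2}\mb x,\,K_\tau(\mb x)\big).
\]

We shall often use the elementary bounds
\begin{equation}\label{eq:elem}
\frac\tau Ne^{-\tau}\le h(\tau)\le\frac\tau Ne^{-a\tau},\qquad w(\tau)\le\tau\le(1+\tau)\,w(\tau).
\end{equation}
Since $1-\beta_s=1-|\omega|^2+|\omega|^2w(s)$ and $w$ is concave, we also have
\begin{equation}\label{eq:mono}
w(t)\le1-\beta_t,\qquad 1\le\frac{1-\beta_t}{1-\beta_s}\le\frac{w(t)}{w(s)}\le\frac ts\qquad(0<s\le t).
\end{equation}

\begin{lem}\label{lem:cov}
For $\tau>0$ and $\theta\in\R^k$ with $|\theta|\le1$,
\[
\tfrac14w(\tau)\big(I_k-e^{-\tau}\theta\theta\tp\big)\le K_\tau(\sqrt N\theta)\le\Sigma_\theta(\tau)\le w(\tau)\big(I_k-e^{-\tau}\theta\theta\tp\big).
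\]
\end{lem}

\begin{proof}
Only the eigenvalues in the direction of $\theta$ need to be compared. They are affine in $|\theta|^2$, and the claim is clear for $\theta=0$, so let $|\theta|=1$. The two middle eigenvalues are then
\[
\int_0^\tau e^{-(\tau-s)}w(as)\,ds\qquad\text{and}\qquad\int_0^\tau e^{-(\tau-s)}w(s)\,ds=v(\tau).
\]
We have $\frac12w(s)\le w(as)\le w(s)$. Moreover $\frac12w^2\le v\le w^2$, because $2v-w^2=2e^{-\tau}(\sinh\tau-\tau)$ and $w^2-v=e^{-\tau}(\tau-w)$.
\end{proof}

\subsection{Moment estimates}
Write $K_t=K_t(\sqrt N\omega)$ for the covariance of $\mb Y_t$. It is diagonal, and its last $k-1$ entries equal $w(t)$. For $t>0$, define
\[
\mb Z_t=(Z_1,\dots,Z_k)=K_t^{-1/2}(\mb Y_t-\mb m_t),\qquad j=k-1,\qquad \chi=\sum_{i=2}^kZ_i^2-j .
\]

\begin{lem}\label{lem:mom}
For $\ell\ge2$, we have $\|Z_i\|_\ell\le C_\ell$ for $1\le i\le k$, and $\|\chi\|_\ell\le C_\ell\sqrt j$.
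\end{lem}

\begin{proof}
By \eqref{eq:sde}, for $1\le i\le N$,
\[
X_i(t)-e^{-at/2}p_i=\int_0^te^{-a(t-s)/2}\,dM_i(s),\qquad d\langle M_i\rangle=\Big(1-\frac{X_i^2}N\Big)ds,
\]
where $M_i$ is a martingale. The Burkholder--Davis--Gundy (BDG) inequality bounds the $L^\ell$ norm of this variable by $C_\ell\sqrt{w(t)}$. This settles $Z_2,\dots,Z_k$, and it shows that $\|X_i(s)^2\|_\ell\le2p_i^2+C_\ell w(s)$. Summing over $2\le i\le N$, we get
\[
\|1-X_1(s)^2/N\|_\ell\le2(1-|\omega|^2)+C_\ell w(s)\le C_\ell(1-\beta_t)\qquad(s\le t).
\]
A second use of the BDG inequality gives $\|X_1(t)-\E X_1(t)\|_\ell^2\le C_\ell w(t)(1-\beta_t)$. By Lemma~\ref{lem:cov}, this settles $Z_1$.

Finally, $V=\sum_{i=2}^kX_i^2$ satisfies $V(0)=0$ and $dV=(j-V)\,ds+dM$, where $M$ is a martingale with $d\langle M\rangle\le4V\,ds$. Hence $w(t)\chi=\int_0^te^{-(t-s)}dM(s)$. Since $\|V(s)\|_\ell\le C_\ell\,jw(t)$ for $s\le t$, the BDG inequality gives $\|w(t)\chi\|_\ell^2\le C_\ell\,jw(t)^2$.
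\end{proof}

The matrix $A$ degenerates on the boundary of the ball. The next lemma controls how close $\mb Y$ comes to that boundary, and it is the reason for the restriction $k\le N-4$.

\begin{lem}\label{lem:neg}
Put $q_s=|\mb Y_s|^2/N$. If $\del_t\le1/20$, then
\[
\E\,\frac{q_s}{1-q_s}\le3b_s+10\eps_s\qquad(0<s\le t).
\]
\end{lem}

\begin{proof}
Let $y=1-|\mb x|^2/N$ and $F=1/(y+\gamma)$, where $\gamma>0$. Then
\[
LF=-\Big(1-\frac kN-y\Big)F^2+\frac{4y(1-y)}NF^3\le F-\Big(1-\frac{k+4}N\Big)F^2 .
\]
The last coefficient in parentheses is nonnegative. By Jensen's inequality, $\psi(s)=1/\E F(\mb Y_s)$ therefore satisfies $\psi'\ge1-\frac{k+4}N-\psi$. Also $\psi(0)\ge1-|\omega|^2$. Integrating and using $k+4\le5k$, we obtain $\psi(s)\ge1-\beta_s-5\eps_s$. By \eqref{eq:mono},
\[
\frac{\eps_s}{1-\beta_s}\le\frac{\eps_t}{1-\beta_t}=\eps_t+\eps_tb_t\le\del_t+\del_t^2\le\frac1{10}.
\]
Letting $\gamma\downarrow0$, we conclude that
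\[
\E\,\frac{q_s}{1-q_s}\le\frac{\beta_s+5\eps_s}{1-\beta_s-5\eps_s}\le2b_s+10\eps_s(1+b_s)\le3b_s+10\eps_s.\qedhere
\]
\end{proof}

\subsection{Gaussian measures and the Hellinger distance}
For a positive definite matrix $S$, a vector $\mb x$ and a symmetric matrix $E$, put
\[
|\mb x|_S=|S^{-1/2}\mb x|,\qquad \|E\|_S=\|S^{-1/2}ES^{-1/2}\|_{\HS}.
\]
Both norms decrease when $S$ increases. The following two lemmas are known. Appendix~\ref{apd:dist} derives them in the form we need.

\begin{lem}\label{lem:gauss}
Let $\Gamma_i=\cN(\mb z_i,S_i)$, $i=0,1$, be nondegenerate, and put $d=|\mb z_1-\mb z_0|_{S_0}+\|S_1-S_0\|_{S_0}$. Then
\[
c\min\{1,d\}\le\TV(\Gamma_0,\Gamma_1)\le\He(\Gamma_0,\Gamma_1)\le Cd,
\]
and $\TV(\cN(0,S_0),\cN(0,S_1))\le2\TV(\Gamma_0,\Gamma_1)$.
\end{lem}

\begin{lem}\label{lem:chain}
Let $P,Q$ be absolutely continuous laws on $(\R^k)^n$. Let $P_i,Q_i$ be the conditional laws of the $i$th component given the preceding ones. Then
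\[
\He(P,Q)^2\le10\sum_{i=1}^n\E_P\,\He(P_i,Q_i)^2 .
\]
\end{lem}

We also recall a standard property of Hermite polynomials. Let $\Gamma=\cN(\mb z,S)$ be nondegenerate. For each polynomial $\mathsf p$ on $\R^k$, there is a unique polynomial $R$ such that
\[
\int e^{\xi\cdot\mb y}R(\mb y)\,d\Gamma(\mb y)=\mathsf p(\xi)\int e^{\xi\cdot\mb y}\,d\Gamma(\mb y)\qquad(\xi\in\R^k).
\]
We call $\mathsf p$ the \emph{symbol} of $R$. Suppose that $\mathsf p(\xi)=\langle\Theta,(S^{1/2}\xi)^{\otimes n}\rangle$ for a tensor $\Theta$. Then $R$ lies in the $n$th Hermite space, that is, the span of the products of Hermite polynomials of total degree $n$ in $S^{-1/2}(\mb y-\mb z)$, and
\begin{equation}\label{eq:hermite}
\|R\|_{L^2(\Gamma)}\le\sqrt{n!}\,\|\Theta\|_{\HS}.
\end{equation}

\section{A Proof of the Upper Bound via Gaussian Interpolation}\label{sec:upper}

\subsection{The Gaussian kernel as an approximate solution}
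Let $g_\tau(\mb x,\cdot)$ be the density of $G_\tau(\mb x)$. We first measure how far it is from solving the backward heat equation.

\begin{lem}\label{lem:defect}
Let $\tau>0$ and $q=|\mb x|^2/N\le1$, and let $L$ act on the variable $\mb x$. Then $(L-\pt_\tau)g_\tau(\mb x,\mb y)=R_{\tau,\mb x}(\mb y)\,g_\tau(\mb x,\mb y)$, where $R_{\tau,\mb x}$ is a polynomial. If $q<1$, then
\[
\|R_{\tau,\mb x}\|_{L^2(G_\tau(\mb x))}^2\le C\,\frac kN\cdot\frac{e^{-2\tau}}{w(\tau)}\cdot\frac q{1-q}.
\]
\end{lem}

\begin{proof}
Write $w,h,A,K$ for $w(\tau),h(\tau),A(\mb x),K_\tau(\mb x)$, and put $z=\xi\cdot\mb x$. The Laplace transform of $G_\tau(\mb x)$ at $\xi$ is
\[
F=\exp\Big\{e^{-a\tau/2}z+\tfrac12w|\xi|^2-\tfrac12hz^2\Big\}.
\]
Differentiation gives
\begin{align*}
\frac{LF}F&=\frac12\,\xi\tp A\xi\,\Big[(e^{-a\tau/2}-hz)^2-h\Big]-\frac a2\,z\,(e^{-a\tau/2}-hz),\\
\frac{\pt_\tau F}F&=-\frac a2e^{-a\tau/2}z+\frac12e^{-\tau}|\xi|^2-\frac12h'z^2 .
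\end{align*}
Now $\xi\tp A\xi=|\xi|^2-z^2/N$, $e^{-a\tau}-h=e^{-\tau}$ and $h'+ah=e^{-\tau}/N$. Hence the terms of degree one and two in $\xi$ cancel, and
\begin{equation}\label{eq:symbol}
\frac{(L-\pt_\tau)F}F=\xi\tp A\xi\,\Big(-e^{-a\tau/2}h\,(\xi\cdot\mb x)+\frac12h^2(\xi\cdot\mb x)^2\Big).
\end{equation}
By uniqueness of Laplace transforms, the stated identity holds, and $R_{\tau,\mb x}$ has the symbol \eqref{eq:symbol}. By \eqref{eq:hermite},
\[
\|R_{\tau,\mb x}\|_{L^2(G_\tau(\mb x))}\le\sqrt6\,\|A\|_K\;h|\mb x|_K\,\big(e^{-a\tau/2}+h|\mb x|_K\big).
\]
Lemma~\ref{lem:cov} gives $0\le A\le4K/w$, so that $\|A\|_K\le4\sqrt k/w$. It also gives
\[
|\mb x|_K^2\le\frac{4Nq}{w\,(1-qe^{-\tau})}\le\min\Big\{\frac{4Nq}{w\,(1-q)},\ \frac{4N}{w^2}\Big\}.
\]
The second bound and \eqref{eq:elem} imply $h|\mb x|_K\le Ce^{-a\tau/2}$. The first bound then yields
\[
\|R_{\tau,\mb x}\|_{L^2(G_\tau(\mb x))}^2\le C\,\frac k{w^2}\,h^2e^{-a\tau}\frac{Nq}{w\,(1-q)}\le C\,\frac kN\cdot\frac{(1+\tau)^2e^{-3a\tau}}{w}\cdot\frac q{1-q}.
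\]
Since $3a>2$, the lemma follows.
\end{proof}

\begin{prop}\label{prop:upper}
For all $t>0$ and $|\omega|\le1$,
\[
\He\big(P_t(\sqrt N\omega),G_t(\sqrt N\omega)\big)\le C\min\{1,\del_t\}.
\]
\end{prop}

\begin{proof}
We may assume $\del_t\le1/20$. For $0\le s<t$, consider the positive probability density
\[
\pi_s(\mb y)=\E\,g_{t-s}(\mb Y_s,\mb y).
\]
It is the density of $e^{-a(t-s)/2}\mb Y_s+K_{t-s}(\mb Y_s)^{1/2}\mb g$, where $\mb g$ is an independent standard Gaussian vector. Thus $\pi_0$ is the density of $G_t(\sqrt N\omega)$, and $\pi_s$ converges weakly to $P_t(\sqrt N\omega)$ as $s\uparrow t$.

Put $\tau=t-s$. By Lemma~\ref{lem:cov}, $K_\tau(\mb x)\ge\frac14w(\tau)^2I_k$ on the whole closed ball, so $g$ is smooth there for $\tau>0$. It\^o's formula and Lemma~\ref{lem:defect} show that $\pi_s(\mb y)$ is continuously differentiable in $s$, with
\[
\pt_s\pi_s(\mb y)=\E\big[R_{\tau,\mb Y_s}(\mb y)\,g_\tau(\mb Y_s,\mb y)\big].
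\]
By the Cauchy--Schwarz inequality, $(\pt_s\pi_s)^2/\pi_s\le\E[R_{\tau,\mb Y_s}^2\,g_\tau(\mb Y_s,\cdot)]$. We integrate in $\mb y$ and apply Lemmas~\ref{lem:defect} and~\ref{lem:neg}. For $0<s<t$, this gives
\[
\big\|\pt_s\sqrt{\pi_s}\big\|_2^2\le C\,\frac kN\cdot\frac{e^{-2\tau}}{w(\tau)}\,(b_s+\eps_s)\le C\del_t^2\,\frac{e^{-\tau}}{w(\tau)\,w(s)} .
\]
The last step uses $b_s+\eps_s\le e^\tau\frac{w(t)}{w(s)}(b_t+\eps_t)$, which follows from \eqref{eq:mono}. The substitution $x=e^s$ gives
\[
\int_0^t\Big(\frac{e^{-(t-s)}}{w(t-s)\,w(s)}\Big)^{1/2}ds=\int_1^{e^t}\frac{dx}{\sqrt{(e^t-x)(x-1)}}=\pi .
\]
By Minkowski's inequality, $\He(\pi_0,\pi_s)\le C\del_t$ for all $s<t$. The Hellinger distance is lower semicontinuous under weak convergence, so we may let $s\uparrow t$.
\end{proof}

\subsection{Several times}
Let $0\le r<t$ and $\tau=t-r$. The transition law of the process $\mb m+\mb U$ from time $r$ to time $t$ is
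\[
Q_{r,t}(\mb x)=\cN\big(\mb m_t+e^{-\tau/2}(\mb x-\mb m_r),\ \Sigma_{r,t}\big),\qquad \Sigma_{r,t}=\Sigma_{e^{-r/2}\omega}(\tau).
\]
By Lemma~\ref{lem:cov},
\begin{equation}\label{eq:Srt}
\tfrac14w(\tau)D_t\le\Sigma_{r,t}\le w(\tau)D_t .
\end{equation}

\begin{lem}\label{lem:step}
We have
\[
\E\,\|K_\tau(\mb Y_r)-\Sigma_{r,t}\|_{\Sigma_{r,t}}^2\le C\del_t^2\qquad\text{and}\qquad \E\,\He\big(G_\tau(\mb Y_r),Q_{r,t}(\mb Y_r)\big)^2\le C\del_t^2 .
\]
\end{lem}

\begin{proof}
Put $\zeta=|\mb Y_r-\mb m_r|_{D_t}$. Since $K_r\le w(t)D_t$, Lemma~\ref{lem:mom} gives $\E\zeta^2\le kw(t)$ and $\E\zeta^4\le Ck^2w(t)^2$. Write $\Sigma_{r,t}-K_\tau(\mb Y_r)=E_1+E_2$, where
\[
E_1=h(\tau)\big(\mb Y_r\mb Y_r\tp-\mb m_r\mb m_r\tp\big),\qquad E_2=\big(Nh(\tau)e^{-ar}-\tau e^{-t}\big)\,\omega\omega\tp .
\]

By \eqref{eq:Srt} and \eqref{eq:elem},
\[
\|E_1\|_{\Sigma_{r,t}}\le\frac{4h(\tau)}{w(\tau)}\big(2|\mb m_r|_{D_t}\,\zeta+\zeta^2\big)\le\frac{Ce^{-\tau/2}}N\big(|\mb m_r|_{D_t}\,\zeta+\zeta^2\big).
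\]
Since $e^{-\tau}|\mb m_r|_{D_t}^2=Ne^{r/N}b_t$, we get $\E\|E_1\|_{\Sigma_{r,t}}^2\le C\eps_t(e^{t/N}b_t+\eps_t)$. For $t\le N$, this is at most $C\del_t^2$. The same is true for $t>N$, because then $e^{t/N}b_t\le2e^{1-N}\le C\eps_t$.

By \eqref{eq:elem}, the coefficient in $E_2$ lies between $0$ and $\tau h(t)$. Therefore
\[
\|E_2\|_{\Sigma_{r,t}}\le\frac{4\tau}{w(\tau)}\cdot\frac{h(t)|\omega|^2}{1-\beta_t}\le4(1+t)^2e^{-at}\frac{w(t)|\omega|^2}{N(1-\beta_t)}\le C\,\frac{w(t)\sqrt{\beta_t}}{N(1-\beta_t)} .
\]
As $w(t)\le1-\beta_t$, the square of this is at most $C\eps_tb_t$. This proves the first claim.

The means of $G_\tau(\mb Y_r)$ and $Q_{r,t}(\mb Y_r)$ differ by $(e^{-a\tau/2}-e^{-\tau/2})(\mb Y_r-\mb m_r)$. The scalar factor is at most $\frac\tau{2N}e^{-a\tau/2}\le Cw(\tau)/N$. By \eqref{eq:Srt}, the mean square of this difference in the norm $|\cdot|_{\Sigma_{r,t}}$ is at most $Cw(\tau)kw(t)/N^2\le C\eps_t^2$. The second claim now follows from Lemma~\ref{lem:gauss}.
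\end{proof}

\begin{proof}[Proof of \eqref{eq:main-upper}]
We may assume $\del\le1/20$. Let $r<t$ be consecutive points of $\{0\}\cup T$, and put $\tau=t-r$. Proposition~\ref{prop:upper}, applied with $\mb Y_r/\sqrt N$ in place of $\omega$, gives
\[
\He\big(P_\tau(\mb Y_r),G_\tau(\mb Y_r)\big)^2\le C\eps_\tau\Big(\frac{q_re^{-\tau}}{1-q_re^{-\tau}}+\eps_\tau\Big).
\]
If $r=0$, the fraction equals $b_t$. If $r>0$, it equals $\phi(q_r/(1-q_r))$, where
\[
\phi(x)=\frac{e^{-\tau}x}{1+w(\tau)x}.
\]
This function is increasing, concave and subadditive, with $\phi(x)\le x$ and $\phi(b_r)=b_t$. By Jensen's inequality and Lemma~\ref{lem:neg}, the expectation of the fraction is at most $\phi(3b_r+10\eps_r)\le3b_t+10\eps_t$. Combining this with $\eps_\tau\le\eps_t$ and Lemma~\ref{lem:step}, we obtain
\[
\E\,\He\big(P_\tau(\mb Y_r),Q_{r,t}(\mb Y_r)\big)^2\le C\del_t^2 .
\]
Apply Lemma~\ref{lem:chain} to the laws of $(\mb Y_t)_{t\in T}$ and $(\mb m_t+\mb U_t)_{t\in T}$. Their squared Hellinger distance is at most $C\del^2$, and recentering does not change it.
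\end{proof}

\section{A Proof of the Lower Bound Using Cumulants and Conditional Covariances}\label{sec:lower}

\subsection{A single time}
Let $\gamma_k=\cN(0,I_k)$. The following lemma is proved in Appendix~\ref{apd:cum}.

\begin{lem}\label{lem:test}
There is an absolute constant $\eta_0>0$ with the following property. If $\del_t\le\eta_0$, then some polynomial $f$ in the third or fourth Hermite space of $\gamma_k$ satisfies
\[
|\E f(\mb Z_t)|\ge c\,\del_t,\qquad \E f(\mb Z_t)^4\le C,\qquad \|f\|_{L^8(\gamma_k)}\le C .
\]
\end{lem}

\begin{prop}\label{prop:lower}
For all $t>0$, all $|\omega|\le1$ and every Gaussian measure $\Gamma$ on $\R^k$,
\[
\TV\big(P_t(\sqrt N\omega),\Gamma\big)\ge c\min\{1,\del_t\}.
\]
\end{prop}

\begin{proof}
After an affine change of variables, we may replace $P_t(\sqrt N\omega)$ by the law $P$ of $\mb Z_t$. We may also assume that $\Gamma=\cN(\mb z,I_k+E)$ is nondegenerate, since otherwise the distance is $1$. Let $\eta\le\eta_0$ be a small absolute constant, to be fixed in Step~1.

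\smallskip
\noindent\emph{Step 1: the case $\del_t\le\eta$.} There is nothing to prove unless $\TV(P,\Gamma)\le\del_t$. In that case, Proposition~\ref{prop:upper} gives $\TV(\gamma_k,\Gamma)\le C\del_t$. For small $\eta$, Lemma~\ref{lem:gauss} and Proposition~\ref{prop:upper} then give
\[
|\mb z|+\|E\|_{\HS}\le C\del_t\le\tfrac12,\qquad \He(P,\Gamma)\le C\del_t .
\]
Let $f$ be as in Lemma~\ref{lem:test}. The density $\varrho=d\Gamma/d\gamma_k$ satisfies
\[
\int\varrho^2\,d\gamma_k=\det(I_k-E^2)^{-1/2}\exp\{\mb z\tp(I_k-E)^{-1}\mb z\}\le C,
\]
and so $\int f^4\,d\Gamma\le C$.

The projection of $\varrho$ onto the $n$th Hermite space has as its symbol the part of degree $n$ of $\exp(\xi\cdot\mb z+\frac12\xi\tp E\xi)$. For $n=3,4$, each term of this part contains at least two factors taken from $\mb z$ and $E$. Hence \eqref{eq:hermite} gives $|\int f\,d\Gamma|\le C\del_t^2$. For small $\eta$, it follows that $|\int f\,dP-\int f\,d\Gamma|\ge c\del_t$.

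For any $M>0$, we have $|f|\le M+f^2/M$. Applying \eqref{eq:CS} to $f^2$, we obtain
\[
c\,\del_t\le\int|f|\,d|P-\Gamma|\le2M\,\TV(P,\Gamma)+\frac{C\del_t}M .
\]
A large absolute $M$ gives $\TV(P,\Gamma)\ge c\del_t$.

\smallskip
\noindent\emph{Step 2: the case $\del_t>\eta$.} For $1\le i\le k$, let $\del_t(i)$ be the value of $\del_t$ for the first $i$ coordinates. Since $\omega=|\omega|\mb e_1$, the number $b_t$ does not depend on $i$, and $\del_t(i)\le\del_t(i+1)\le2\del_t(i)$. If $\del_t(1)\le\eta$, then $\del_t(i)\in(\eta/2,\eta]$ for some $i$. We project onto the first $i$ coordinates and use Step~1.

If $\del_t(1)>\eta$, we use the bounds $X_1(t)\le\sqrt N$ and $\E X_1(t)\ge\sqrt{N\beta_t}\ge\sqrt N\beta_t$. Together with Lemma~\ref{lem:cov}, they give
\[
Z_1\le2\sqrt{\frac{N(1-\beta_t)}{w(t)}}\le\frac2{\del_t(1)}\le\frac2\eta .
\]
Thus the law of $Z_1$ is supported on $(-\infty,2/\eta]$. It has mean $0$, variance $1$ and, by Lemma~\ref{lem:mom}, fourth moment at most $C$. The laws with these properties form a weakly compact set. This set is disjoint from the weakly closed set of Gaussian laws, point masses included. The two sets are therefore at a positive distance in the Prokhorov metric, and hence in total variation.
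\end{proof}

\subsection{The error made in one step}
Under a Gaussian measure, the conditional covariance of one observation given the earlier ones is deterministic. This is the only property of that covariance that we use. Let $0\le r<t$ and $\tau=t-r$. For a positive definite matrix $S$, put
\[
\rho_S(\mb x)=\inf_{\mb z\in\R^k}\TV\big(P_\tau(\mb x),\cN(\mb z,S)\big).
\]

\begin{lem}\label{lem:steplower}
There are absolute constants $c_1>0$ and $\eta_1\in(0,\frac12]$ with the following property. Suppose that $\del_t\le\eta_1$, and that either $r=0$ or $\del_r\le\eta_1$. Then, for every $S$,
\[
\E\min\{\del_t,\rho_S(\mb Y_r)\}\ge c_1\del_t .
\]
\end{lem}

\begin{proof}
If $r>0$, Proposition~\ref{prop:upper} shows that the law of $\mb Z_r$ is within $C\eta_1$ of $\gamma_k$ in total variation.

\smallskip
\noindent\emph{Case 1: $\tau>\min\{r,1\}$.} Here $w(\tau)\ge w(t)/2$. For small $\eta_1$, the event $X_1(r)\ge\E X_1(r)$ has probability at least $1/3$; it is certain if $r=0$. On this event, $q_re^{-\tau}\ge\beta_t$. Hence $\del_\tau$, computed with $\mb Y_r/\sqrt N$ in place of $\omega$, is at least $\del_t/2$. Proposition~\ref{prop:lower} gives $\rho_S(\mb Y_r)\ge c\del_t$ on the event.

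\smallskip
\noindent\emph{Case 2: $\tau\le\min\{r,1\}$.} Put $d(S_0,S_1)=\TV(\cN(0,S_0),\cN(0,S_1))$. Propositions~\ref{prop:upper} and~\ref{prop:lower} give $\TV(P_\tau(\mb x),G_\tau(\mb x))\le C\rho_S(\mb x)$ for every $\mb x$ in the ball. By the triangle inequality and the last claim of Lemma~\ref{lem:gauss},
\[
d(K_\tau(\mb x),S)\le C\rho_S(\mb x).
\]
Let $\mb Y,\mb Y'$ be independent copies of $\mb Y_r$. Then
\[
d\big(K_\tau(\mb Y),K_\tau(\mb Y')\big)\le C\rho_S(\mb Y)+C\rho_S(\mb Y').
\]
By Lemma~\ref{lem:gauss}, it now suffices to show that, with probability at least $c$,
\begin{equation}\label{eq:fluct}
\|K_\tau(\mb Y')-K_\tau(\mb Y)\|_{K_\tau(\mb Y)}\ge c\,\del_t .
\end{equation}

Write $K_r^{-1/2}\mb Y=\mb n+\mb Z$ and $K_r^{-1/2}\mb Y'=\mb n+\mb Z'$, where $\mb n=K_r^{-1/2}\mb m_r$. By Lemma~\ref{lem:cov}, $|\mb n|^2\ge Nb_r/w(r)$. Let $\mathcal E$ be the event that
\[
|\mb Z-\mb Z'|^2\ge k,\qquad|\mb Z+\mb Z'|^2\ge k,\qquad\mb n\cdot(\mb Z+\mb Z')\ge0,\qquad K_\tau(\mb Y)\le2\Sigma_{r,t}.
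\]
If $\mb Z,\mb Z'$ were standard Gaussian, their sum and difference would be independent with law $\cN(0,2I_k)$. By symmetry and the Paley--Zygmund inequality, the first three conditions would then hold with probability at least $\frac12\cdot12^{-2}$. By Lemma~\ref{lem:step}, the fourth condition fails with probability at most $C\eta_1^2$. Thus $\mathbb P(\mathcal E)\ge c$ if $\eta_1$ is small.

Since $t\le2r$, \eqref{eq:mono} gives $D_t\le2D_r$ and $\del_r\ge\del_t/2$. On $\mathcal E$, we obtain from \eqref{eq:Srt} and Lemma~\ref{lem:cov} that
\[
K_\tau(\mb Y)\le4w(\tau)D_r\le16\,\frac{w(\tau)}{w(r)}\,K_r .
\]
Since $\tau\le1$, \eqref{eq:elem} gives $h(\tau)\ge w(\tau)/(eN)$. Finally, any two vectors satisfy $\|\mb x\mb x\tp-\mb y\mb y\tp\|_{\HS}\ge|\mb x-\mb y|\,|\mb x+\mb y|/\sqrt2$. On $\mathcal E$, the left side of \eqref{eq:fluct} is therefore at least
\begin{align*}
\frac{w(r)\,h(\tau)}{16\,w(\tau)}\,\big\|\mb Y\mb Y\tp-\mb Y'(\mb Y')\tp\big\|_{K_r}
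&\ge c\,\frac{w(r)}N\,|\mb Z-\mb Z'|\,|2\mb n+\mb Z+\mb Z'|\\
&\ge c\,\frac{w(r)}N\sqrt{k\Big(\frac{Nb_r}{w(r)}+k\Big)}=c\,\del_r .
\end{align*}
This proves \eqref{eq:fluct}.
\end{proof}

\subsection{Proof of the Main Theorem}
It remains to add up the errors of the individual steps. We do so with a single bounded test function, built from a stopped martingale.

\begin{proof}[Proof of \eqref{eq:main-lower}]
Let $P$ be the law of $(\mb Y_t)_{t\in T}$. Translates of Gaussian measures are Gaussian, and degenerate ones are singular with respect to $P$. It is therefore enough to bound $\TV(P,\Gamma)$ for nondegenerate $\Gamma$.

Passing to a subset of $T$ cannot increase the distance. If $\del_t>\eta_1$ for some $t\in T$, we apply Proposition~\ref{prop:lower} at that time. So assume $\del_t\le\eta_1$ for all $t\in T$. If $\del>1$, we discard times until $\frac12\le\del\le1$. We may thus assume $\del\le1$.

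Write $T=\{t_1<\dots<t_n\}$ and $t_0=0$. Let $(\mb x_1,\dots,\mb x_n)$ be the coordinates on $(\R^k)^n$, let $(\mathcal F_i)$ be their filtration, and put $\mb x_0=\sqrt N\omega$. Let $P_i=P_{t_i-t_{i-1}}(\mb x_{i-1})$ and $\Gamma_i$ be the two conditional laws of $\mb x_i$ given $\mathcal F_{i-1}$. Let $B_i$ be the set where the density of $P_i$ exceeds that of $\Gamma_i$. Define
\[
e_i=\min\{\del_{t_i},\TV(P_i,\Gamma_i)\},\qquad f_i=\frac{e_i}{\TV(P_i,\Gamma_i)}\big(\mb 1_{B_i}(\mb x_i)-\Gamma_i(B_i)\big),
\]
with $e_i=f_i=0$ when $\mb x_{i-1}$ lies outside the ball. Then
\[
|f_i|\le1,\qquad\E_\Gamma[f_i\mid\mathcal F_{i-1}]=0,\qquad\E_P[f_i\mid\mathcal F_{i-1}]=e_i\in[0,\del_{t_i}].
\]
The law $\Gamma_i$ is Gaussian with a deterministic covariance, so Lemma~\ref{lem:steplower} gives $\E_Pe_i\ge c_1\del_{t_i}$.

Put $F_l=\del^{-1}\sum_{i\le l}\del_{t_i}f_i$. Under $\Gamma$, this is a martingale with mean zero. Under $P$, it is the sum of a predictable process with values in $[0,\del]\subset[0,1]$ and a centered martingale with variance at most $1$. Let $M=1+\sqrt{2/c_1}$, and let $\sigma$ be the first $l$ with $|F_l|\ge M$. Doob's inequality gives $P(\sigma\le n)\le(M-1)^{-2}=c_1/2$. Consequently,
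\[
\E_PF_{\sigma\wedge n}=\frac1\del\sum_{i=1}^n\del_{t_i}\,\E_P\big[e_i\mb 1_{\{\sigma\ge i\}}\big]\ge\frac1\del\sum_{i=1}^n\del_{t_i}^2\big(c_1-P(\sigma\le n)\big)\ge\frac{c_1\del}2 .
\]
On the other hand, $\E_\Gamma F_{\sigma\wedge n}=0$ and $|F_{\sigma\wedge n}|\le M+1$. Hence $\TV(P,\Gamma)\ge c_1\del/(4M+4)$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\appendix

\section{Proofs of Lemmas~\ref{lem:gauss} and~\ref{lem:chain}}\label{apd:dist}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
An affine map takes $\Gamma_0$ to $\gamma_k$ and $\Gamma_1$ to a product of measures $\cN(z_i,1+s_i)$, where $\sum(z_i^2+s_i^2)\le d^2$. The squared Hellinger distance is subadditive over products, and $\He(\cN(0,1),\cN(z,1+s))^2\le C(z^2+s^2)$. This gives the upper bound.

The difference of two independent samples from $\Gamma_i$, divided by $\sqrt2$, has law $\cN(0,S_i)$. This gives the last claim of the lemma. With the triangle inequality, it also gives
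\[
c\min\{1,|\mb z_1-\mb z_0|_{S_0}\}\le\TV\big(\cN(\mb z_0,S_0),\cN(\mb z_1,S_0)\big)\le3\TV(\Gamma_0,\Gamma_1),
\]
where the first inequality is a one-dimensional computation. The lower bound now follows from the inequality
\[
\TV\big(\cN(0,S_0),\cN(0,S_1)\big)\ge\tfrac1{100}\min\{1,\|S_1-S_0\|_{S_0}\},
\]
which is part of \cite[Thm.~1.1]{DMR}; see also \cite{BU}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
This is a stopping argument in the manner of \cite{KLS}. All expectations are taken under $P$. Let $p_i,q_i$ be the densities of $P_i,Q_i$, and put
\[
H_i=\He(P_i,Q_i),\qquad D=\sum_i\E H_i^2,\qquad \Lambda_l=\prod_{i\le l}\sqrt{q_i/p_i}.
\]
Then $\E[\Lambda_i\mid\mathcal F_{i-1}]=\Lambda_{i-1}(1-H_i^2/2)$, and $\Lambda^2$ is a supermartingale starting at $1$. Let $\sigma$ be the first $l$ with $\Lambda_l>2$. We have
\[
1-\E\Lambda_{\sigma\wedge n}=\frac12\sum_i\E\big[\mb 1_{\{\sigma\ge i\}}\Lambda_{i-1}H_i^2\big]\le D,
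\]
and so $\E(\Lambda_{\sigma\wedge n}-1)^2\le2D$. Since $x\le2(x-1)^2$ for $x\ge2$, it follows that $\E[\Lambda_\sigma;\sigma\le n]\le4D$. Therefore
\[
\E\Lambda_n\ge\E\Lambda_{\sigma\wedge n}-\E[\Lambda_\sigma;\sigma\le n]\ge1-5D,
\]
and $\He(P,Q)^2=2-2\E\Lambda_n\le10D$.
\end{proof}

\section{Proof of Lemma~\ref{lem:test}}\label{apd:cum}

With $j$ and $\chi$ as in Lemma~\ref{lem:mom}, define
\begin{align*}
f_3&=Z_1^3-3Z_1,& f_4&=Z_1^4-6Z_1^2+3&&\text{if }k=1,\\
f_3&=Z_1\chi/\sqrt j,& f_4&=(\chi^2-4\chi-2j)/j&&\text{if }k\ge2 .
\end{align*}
As polynomials on $\R^k$, these lie in the third and fourth Hermite spaces, respectively. Their $L^8(\gamma_k)$ norms are bounded, because under $\gamma_k$ the variable $\chi$ is a sum of $j$ independent centered squares of standard Gaussians. Lemma~\ref{lem:mom} bounds their fourth moments at $\mb Z_t$. Since $\del_t^2=\eps_tb_t+\eps_t^2$, it suffices to prove that
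\begin{equation}\label{eq:goal}
|\E f_3|\ge c\sqrt{\eps_tb_t},\qquad\text{and}\qquad|\E f_4|\ge c\,\eps_t\quad\text{if }b_t\le\eps_t\le\eta_0 .
\end{equation}

Let $\mu(s)=|\mb m_s|$ be the mean of $X_1(s)$, and let $\kappa_2,\kappa_3,\kappa_4$ be its cumulants. By \eqref{eq:sde}, its central moments $\mu_n$ satisfy
\[
\mu_n'=-\frac{na}2\mu_n+\binom n2\Big[\Big(1-\frac{\mu^2}N\Big)\mu_{n-2}-\frac{2\mu}N\mu_{n-1}-\frac1N\mu_n\Big].
\]
Substituting $\kappa_2=\mu_2$, $\kappa_3=\mu_3$ and $\kappa_4=\mu_4-3\mu_2^2$, we get
\begin{align}
\kappa_3'&=-\frac32\Big(1+\frac1N\Big)\kappa_3-\frac6N\,\mu\kappa_2,\label{eq:k3}\\
\kappa_4'&=-2\Big(1+\frac2N\Big)\kappa_4-\frac{12}N\big(\kappa_2^2+\mu\kappa_3\big).\label{eq:k4}
\end{align}
If $k\ge2$, the coordinate $X_2$ has mean $0$ and variance $w$. In the same way, $\tilde\kappa_3=\E[(X_1-\mu)X_2^2]$ and $\tilde\kappa_4=\E X_2^4-3w^2$ satisfy
\begin{equation}\label{eq:ktilde}
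\tilde\kappa_3'=-\frac32\Big(1+\frac1N\Big)\tilde\kappa_3-\frac2N\,\mu w,\qquad
\tilde\kappa_4'=-2\Big(1+\frac2N\Big)\tilde\kappa_4-\frac{12}Nw^2 .
\end{equation}
All four quantities vanish at time $0$.

Consider the interval $J=[t-w(t)/2,\,t]$. Its length is at most $1/2$, and it is contained in $[t/2,t]$. By \eqref{eq:mono} and Lemma~\ref{lem:cov}, for $s\in J$ we have
\[
\mu(s)\ge\mu(t),\qquad w(s)\ge\tfrac12w(t),\qquad\kappa_2(s)\ge\tfrac1{16}w(t)(1-\beta_t)\ge\tfrac1{16}\kappa_2(t).
\]
The forcing terms in \eqref{eq:k3} and \eqref{eq:ktilde} are nonpositive. We solve these equations by variation of constants and keep only the integrals over $J$. At time $t$, this gives
\[
-\kappa_3\ge\frac{c\,\mu w\kappa_2}N,\qquad-\tilde\kappa_3\ge\frac{c\,\mu w^2}N,\qquad-\tilde\kappa_4\ge\frac{c\,w^3}N .
\]
Moreover, $\mu^2/\kappa_2\ge Nb_t/w$ by Lemma~\ref{lem:cov}.

We have $\E f_3=\kappa_3/\kappa_2^{3/2}$ if $k=1$, and $\E f_3=\sqrt j\,\tilde\kappa_3/(w\sqrt{\kappa_2})$ if $k\ge2$. The first inequality of \eqref{eq:goal} follows in both cases.

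If $k\ge2$, the law of $(Z_2,\dots,Z_k)$ is rotation invariant, and so $\E(\chi+j)^2=\frac{j(j+2)}3\E Z_2^4$. Since $\E\chi=0$, we get $\E f_4=\frac{j+2}3\,\tilde\kappa_4/w^2$. This proves the second inequality of \eqref{eq:goal} for $k\ge2$.

Finally, let $k=1$ and $b_t\le\eta_0$. We have $\kappa_2\le w$, and $\mu(r)\le e^{(s-r)/2}\mu(s)$ for $r\le s$. Hence \eqref{eq:k3} gives $|\kappa_3(s)|\le6\mu(s)w(s)^2/N$, and
\[
\int_0^te^{-2(t-s)}\mu(s)\,|\kappa_3(s)|\,ds\le\frac{6\mu(t)^2}N\,w(t)^3\le6\beta_t^{\,a}\,w(t)^3\le6\sqrt{\eta_0}\,w(t)^3 .
\]
On the other hand, for $\eta_0\le\frac12$,
\[
\int_Je^{-2(1+2/N)(t-s)}\kappa_2(s)^2\,ds\ge c\,w(t)^3 .
\]
If $\eta_0$ is small, \eqref{eq:k4} therefore gives $-\kappa_4(t)\ge c\,w(t)^3/N$. Thus $|\E f_4|=|\kappa_4|/\kappa_2^2\ge c\,\eps_t$, which completes the proof of \eqref{eq:goal}. \qed

\end{document}
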